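\documentclass{article}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Constrained Optimal Treatment in the SIR Model with Ornstein--Uhlenbeck Treatment Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding and Schellhorn found the optimal proportion $\alpha\in[0,1]$ of patients to treat in a stochastic SIR model, assuming a single treatment with a constant rate, a constant proportion of susceptibles, and no transmission noise. We extend their theorem in four ways. The first three keep their low infection regime. First, we determine the constrained optimal policy for any number of treatments with correlated Ornstein--Uhlenbeck rates. Second, for one treatment, we prove that this policy has two thresholds which move monotonically in time. When the rate is correlated with its measurement error, it is not the truncated unconstrained policy. Third, again for one treatment, we show that the policy converges exponentially as the horizon grows. We express the limit in Hermite and parabolic cylinder functions, with three constants fixed by three explicit equations. Finally, consider the nonlinear model on a fixed horizon, with initial infection $\varepsilon$ and transmission volatility $\sigma_S$. When $\eta=\varepsilon+\sigma_S^2/\varepsilon$ is small, our policy is optimal there up to a relative error $O(\eta^2)$, and this order is sharp.
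\end{abstract}

\section{Introduction}

We study the treatment problem of \cite{GS} under the constraint introduced by \cite{DS}. Theorem~2 of the latter paper concerns the low infection regime with one treatment of constant rate $\bar k_1$. It states that the optimal proportion of treated patients is
\begin{equation}\label{DSrule}
\alpha=\min\Big(1,\max\Big(0,\frac{\bar k_1-K_0}{\sigma^2|\gamma|}\Big)\Big).
\end{equation}
Its authors leave open the constrained problem with several treatments, and the one with an Ornstein--Uhlenbeck rate. Their results for moderate infection do not impose the constraint.

We improve on (\ref{DSrule}) in four steps. First, we solve the constrained low infection problem with several treatments and Ornstein--Uhlenbeck rates together (Theorem~\ref{thm:general}). Second, for one treatment, we determine the shape of the optimal policy for every risk aversion $\gamma<0$, correlation and horizon (Theorem~\ref{thm:thresholds}). Third, in the same setting, we give its long-horizon limit analytically, and show that every constant policy loses a factor exponential in the horizon (Theorem~\ref{thm:long}). Finally, we restore the depletion of susceptibles and the transmission noise. When both are small, we compute the constrained value to first order and prove a sharp second-order bound on the loss of our policy (Theorem~\ref{thm:moderate}).

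The closest other work is in portfolio theory, where one maximizes a concave power instead of minimizing a convex one. \cite{CK} solve the constrained problem explicitly for deterministic coefficients, and \cite{KO} solve the unconstrained Ornstein--Uhlenbeck problem. \cite{Pham} and \cite{DL} obtain classical solutions for constrained factor models. Theorem~\ref{thm:general} follows their approach of logarithmic transformation and verification, and our main contribution lies in Theorems~\ref{thm:thresholds}--\ref{thm:moderate}. \cite{EKZa} find explicit constrained policies when the value is exponentially affine in the factor, which fails for our Ornstein--Uhlenbeck treatment rate. In Heston's model, \cite{EKZb} paste three Riccati equations in time and observe that truncating the unconstrained policy can be suboptimal. Our pasting takes place in the state variable, at two free boundaries. \cite{FS} study a different constraint in the Kim--Omberg model, namely no borrowing against future income. For general results on long horizons see \cite{FM} and \cite{HMR}.

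Section~\ref{sec:model} sets up the model. Sections~\ref{sec:low} and~\ref{sec:moderate} treat low and moderate infection. Section~\ref{sec:covid} applies the results to the COVID-19 parameters of \cite{DS}, and Section~\ref{sec:conclusion} lists what remains open. Proofs are in the appendices.

\section{A Stochastic SIR Model with Several Treatments}\label{sec:model}

Write $S$ and $I$ for the susceptible and infected proportions, and $\beta>0$ for the transmission rate. An untreated patient leaves the infected pool at rate $\mu=K_0+\mu_0$, the sum of a recovery rate and a death rate. Under treatment $j\in\{1,\dots,n\}$ this rate is $K_j(t)+\mu_j$. We call
\[
Y_j(t)=K_j(t)+\mu_j-\mu
\]
the \textit{advantage} of treatment $j$. We assume $Y=\ell+LX$, where $X$ is a $d$-dimensional Ornstein--Uhlenbeck process, $\ell\in\R^n$, and $L$ is an $n\times d$ matrix. Constant rates correspond to $L=0$.

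A control $\alpha$ is a progressively measurable process with values in a nonempty compact convex set $A\subset\R^n$. Its component $\alpha_j$ is the proportion of patients on treatment $j$. The main example is the simplex $A=\{a:a_j\ge0,\ \sum_ja_j\le1\}$. The dynamics are
\begin{align}
dS&=-\beta SI\,dt+\sigma_S\sqrt{SI}\,dB_1,\label{S}\\
dI&=(\beta S-\mu-\alpha\cdot Y)I\,dt+I\alpha^\top\sigma\,dB-\sigma_S\sqrt{SI}\,dB_1,\label{I}\\
dX&=\Lambda(\bar x-X)\,dt+\sigma_k\,dB.\label{X}
\end{align}
Here $(B_1,B)$ is a standard Brownian motion, $B_1$ is scalar, and $\Lambda,\sigma,\sigma_k$ are constant matrices. We set
\[
\Sigma=\sigma\sigma^\top,\qquad N=\sigma_k\sigma_k^\top,\qquad C=\sigma\sigma_k^\top,
\]
and assume throughout that $\Sigma$ and $N$ are positive definite. Perfect correlation between $\sigma B$ and $\sigma_kB$, as in \cite{DS}, is allowed.

The utility is $-I^{1-\gamma}/(1-\gamma)$ with $\gamma<0$. With $p=1-\gamma>1$ and $q=|\gamma|=p-1$, the goal is therefore to minimize the $p$-th moment of the final value of $I$. The letter $K$ without a subscript denotes a constant that may change from line to line.

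\section{Results in the Low Infection Regime}\label{sec:low}

In this regime $\sigma_S=0$ and $S$ is frozen at its initial value $s_0$. With $r=\beta s_0-\mu$ and $I(0)>0$, the problem is
\begin{equation}\label{low}
\min_\alpha\E[I(T)^p],\qquad dI=(r-\alpha\cdot Y)I\,dt+I\alpha^\top\sigma\,dB.
\end{equation}

\subsection{Several Treatments}

For $z\in\R^n$ define
\[
\varphi(z)=\max_{a\in A}\Big(a\cdot z-\frac q2a^\top\Sigma a\Big),
\]
and let $\Pi(z)$ be the maximizer. It is the projection of $\Sigma^{-1}z/q$ onto $A$ in the norm defined by $\Sigma$. Hence $\Pi=\nabla\varphi$ is bounded and Lipschitz. Let $\mathcal L$ be the generator of $X$ and $P_t$ its Gaussian transition semigroup. With $\tau$ the time remaining, our solution depends on a kernel $w(\tau,x)$ satisfying
\begin{equation}\label{HJB}
w_\tau=\mathcal Lw+\tfrac12\nabla w^\top N\nabla w-p\,\varphi(z),\qquad z=\ell+Lx-C\nabla w,\qquad w(0,\cdot)=0.
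\end{equation}

\begin{theorem}\label{thm:general}
Equation (\ref{HJB}) has exactly one classical solution whose gradient is bounded on bounded time intervals. For every $T$ the following hold.
\begin{enumerate}
\item[(a)] The minimum in (\ref{low}) is $I(0)^pe^{prT+w(T,X(0))}$. The optimal control is unique up to null sets, and equals
\begin{equation}\label{opt}
\alpha^*(t)=\Pi\big(z(T-t,X(t))\big).
\end{equation}
\item[(b)] Let $\mathbb P^*$ be the probability with density proportional to $I(T)^p$ under $\alpha^*$. Then
\begin{equation}\label{forecast}
\alpha^*(t)=\Pi\Big(Y(t)+p\int_t^TCe^{-\Lambda^\top(s-t)}L^\top\,\E^*[\alpha^*(s)\mid\mathcal F_t]\,ds\Big).
\end{equation}
\item[(c)] Fix $R>p\max_{a\in A}|L^\top a|\int_0^T\|e^{-\Lambda t}\|dt$, and a smooth compactly supported function $\psi$ with $\psi(v)=\frac12v^\top Nv$ for $|v|\le R$. Set $F(x,v)=\psi(v)-p\varphi(\ell+Lx-Cv)$ and
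\[
w_0=0,\qquad w_{i+1}(\tau,\cdot)=\int_0^\tau P_{\tau-s}\big[F(\cdot,\nabla w_i(s,\cdot))\big]ds.
\]
Then $|\nabla w-\nabla w_i|\le K^{i+1}/\Gamma(1+i/2)$ on $[0,T]\times\R^d$, with $K$ independent of $i$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:general} for the proof. Taking $n=1$, $A=[0,1]$, $L=0$ and $\mu_0=\mu_1$ in (\ref{forecast}) gives (\ref{DSrule}). In general the current advantage is corrected by a forecast of future treatment. The weight of this forecast is the covariance between today's measurement error and the future advantage.

If $L=0$ or $C=0$, then simply $\alpha^*=\Pi(Y)$. For the simplex and a diagonal $\Sigma$ one has $\Pi_j(z)=(z_j-u)^+/(q\Sigma_{jj})$, where $u\ge0$ is the least number for which these proportions sum to at most one.

\subsection{One Treatment: Thresholds}

For the rest of this section $n=d=1$, $A=[0,1]$, $X=Y$, and
\[
dY=\lambda(\bar y-Y)\,dt+\sigma_k\,dB,\qquad\lambda>0.
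\]
Put $\nu=\sqrt N$, $c=C$ and $h=q\Sigma$. In the model of \cite{DS} these are $|\sigma_k|$, $\sigma\sigma_k$ and $|\gamma|\sigma^2$. With $v=w_y$, the optimal feedback is
\[
a^*(\tau,y)=\Pi(z(\tau,y)),\qquad z=y-cv,\qquad \Pi(z)=\min(1,\max(0,z/h)).
\]

\begin{theorem}\label{thm:thresholds}
In the one-treatment model the following hold.
\begin{enumerate}
\item[(a)] The kernel $w$ is concave in $y$, and
\[
z_y\ge\zeta_*:=\frac{2\lambda h}{2\lambda h+p\max(-c,0)}>0.
\]
There are $C^1$ functions $y_0<y_1$ on $(0,\infty)$ such that $a^*(\tau,\cdot)$ is $0$ up to $y_0(\tau)$, increases strictly on $[y_0(\tau),y_1(\tau)]$, and is $1$ from $y_1(\tau)$ on.
\item[(b)] If $c=0$, then $y_0=0$ and $y_1=h$. Both thresholds decrease strictly in $\tau$ if $c>0$, and increase strictly if $c<0$. For $c\neq0$,
\[
0<\frac{jh-y_j(\tau)}{c}<\frac p\lambda(1-e^{-\lambda\tau}),\qquad j=0,1.
\]
\item[(c)] As $\tau\to0$,
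\begin{equation}\label{short}
y_0(\tau)=-\frac{2pc\nu}{3h\sqrt{2\pi}}\,\tau^{3/2}+O(\tau^2).
\end{equation}
If $c\ne0$, there is no interval $(0,\tau_0)$ on which every $a^*(\tau,\cdot)$ is an affine function truncated to $[0,1]$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:thresholds} contains the proof. Two simple rules suggest themselves: inserting the current rate in (\ref{DSrule}), and truncating the unconstrained policy of \cite{GS}, which is affine in $y$. The optimal control is unique and $Y(t)$ has a positive density for $t>0$. So by (c), neither rule is optimal for any horizon when $c\ne0$. This always applies to the Ornstein--Uhlenbeck model of \cite{DS}.

\subsection{One Treatment: Analytic Policy for Long Horizons}

The stationary form of (\ref{HJB}) is an equation for a number $g$ and a function $v$:
\begin{equation}\label{stat}
\tfrac12\nu^2v'+\mathcal H(y,v)=-g,\qquad
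\mathcal H(y,v)=\tfrac12\nu^2v^2+\lambda(\bar y-y)v-p\varphi(y-cv).
\end{equation}
Let $H_a$ be the Hermite function of real degree $a$. It solves $H''-2xH'+2aH=0$, satisfies $H_a'=2aH_{a-1}$, and $H_a(x)\sim(2x)^a$ as $x\to+\infty$ \citep[Ch.~10]{Leb}. Define $\mathcal R_a=H_a'/H_a$ and
\begin{gather*}
g_a=pa\bar y-\frac{pha^2}2+\frac{p^2a^2c}{\lambda}-\frac{p^2a^2\nu^2}{2\lambda^2},\qquad
k=\frac{\sqrt\lambda}\nu,\qquad \hat y=\bar y+\frac{pc}\lambda-\frac{p\nu^2}{\lambda^2},\\
\delta=1-\frac{pc^2}{h\nu^2},\qquad \omega(y)=\frac{\lambda(\bar y-y)+pcy/h}{\nu^2}.
\end{gather*}
In the model of \cite{DS}, $\delta=1/\gamma\neq0$. For a given $g$ put
\[
v_-(y)=-k\,\mathcal R_{g/\lambda}\big(k(\bar y-y)\big),\qquad
v_+(y)=-\frac p\lambda+k\,\mathcal R_{(g-g_1)/\lambda}\big(k(y-\hat y)\big),
\]
and let $\chi_0,\chi_1$ be a basis of solutions of Weber's equation
\begin{equation}\label{Weber}
\chi''=\Big(\omega^2+\omega'+\frac{\delta}{\nu^2}\Big(\frac{py^2}h-2g\Big)\Big)\chi.
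\end{equation}
These are parabolic cylinder functions. They reduce to Airy or elementary functions if the coefficient of $y^2$ vanishes.

\begin{theorem}\label{thm:long}
In the one-treatment model, (\ref{stat}) has exactly one solution $(g,v_\infty)$ with $v_\infty$ bounded and $C^1$.
\begin{enumerate}
\item[(a)] Let $M=1$ and $\kappa=\lambda$ if $c\le0$. Let $M=1+e^{2p^2c^2/(\lambda\nu^2)}$ and $\kappa=\lambda/(2M)$ if $c>0$. The feedback $a_\infty(y)=\Pi(y-cv_\infty(y))$ has two thresholds $y_0^\infty<y_1^\infty$, and
\[
\sup_y|v(\tau,y)-v_\infty(y)|\le\frac{pM}\lambda e^{-\kappa\tau},\qquad
|y_j(\tau)-y_j^\infty|\le\frac{p|c|M}{\lambda\zeta_*}e^{-\kappa\tau}.
\]
\item[(b)] Suppose $\delta\ne0$. Write $U_0=(\delta v_-+\omega)(y_0^\infty)$ and $U_1=(\delta v_++\omega)(y_1^\infty)$. Then
\begin{equation}\label{closed}
v_\infty=\begin{cases}v_-&\text{on }(-\infty,y_0^\infty],\\
(\chi'/\chi-\omega)/\delta&\text{on }[y_0^\infty,y_1^\infty],\\
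v_+&\text{on }[y_1^\infty,\infty),\end{cases}
\end{equation}
where $\chi$ solves (\ref{Weber}) with $\chi(y_0^\infty)=1$ and $\chi'(y_0^\infty)=U_0$. The numbers $g,y_0^\infty,y_1^\infty$ satisfy
\begin{equation}\label{three}
\begin{gathered}
y_0^\infty=cv_-(y_0^\infty),\qquad y_1^\infty=h+cv_+(y_1^\infty),\\
\det\big[\chi_i'(y_j^\infty)-U_j\chi_i(y_j^\infty)\big]_{i,j=0,1}=0.
\end{gathered}
\end{equation}
They form the only solution of (\ref{three}) with $y_0^\infty<y_1^\infty$ for which (\ref{closed}) has no pole and $y-cv_\infty(y)$ is increasing.
\item[(c)] Fix the initial state and let $T\to\infty$. Under both $\alpha^*$ and $a_\infty(Y)$,
\[
\log\E[I(T)^p]=(pr-g)T+O(1).
\]
Under a constant control $a\in[0,1]$ the same holds with $g_a$ in place of $g$, and $g_a<g$.
\end{enumerate}
\end{theorem}

This is proved in Appendix~\ref{app:long}. When $\delta=0$, the middle piece solves the linear equation $v'+2\omega v=(py^2/h-2g)/\nu^2$ instead. Since $g>g_0=0$, a treatment with a fluctuating rate improves the long-run exponent even if it is harmful on average.

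\section{Results in the Moderate Infection Regime}\label{sec:moderate}

We return to (\ref{S})--(\ref{X}) with any number of treatments, $S(0)=s_0\in(0,1]$ and $I(0)=\varepsilon\in(0,1)$. As in \cite{DS}, the system is stopped when $I$ reaches $0$ or $1$. Let $\bar T$ be the minimum of that time and $T$. The cost is
\[
J(\alpha)=\E[I(\bar T)^p].
\]
We minimize over all \textit{strategies}. A strategy is a control together with a weak solution on $[0,\bar T]$ having $S\ge0$. Formula (\ref{opt}) involves neither $S$ nor $I$, so it also defines a control here. A corresponding weak solution exists, and $J(\alpha^*)$ may refer to any one of them.

Let $G^*$ solve the linear equation in (\ref{low}) with control $\alpha^*$ and $G^*(0)=1$. Define
\begin{align*}
M_1&=p\beta^2s_0\int_0^T(T-t)\,e^{pr(T-t)}\,\E\big[G^*(t)^{p+1}e^{w(T-t,X(t))}\big]dt,\\
M_2&=\frac{pq}2s_0\int_0^Te^{pr(T-t)}\,\E\big[G^*(t)^{p-1}e^{w(T-t,X(t))}\big]dt.
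\end{align*}

\begin{theorem}\label{thm:moderate}
Fix $T$, $s_0$, $X(0)$ and all parameters other than $\varepsilon$ and $\sigma_S$. There is a constant $K$ such that, whenever $\eta=\varepsilon+\sigma_S^2/\varepsilon$ is small enough,
\begin{gather}
\Big|\,\varepsilon^{-p}\inf_\alpha J(\alpha)-\Big(e^{prT+w(T,X(0))}-\varepsilon M_1+\frac{\sigma_S^2}\varepsilon M_2\Big)\Big|\le K\eta^2,\label{value}\\
J(\alpha^*)\le(1+K\eta^2)\inf_\alpha J(\alpha).\label{regret}
\end{gather}
Every strategy with $J(\alpha)\le J(\alpha^*)$ then satisfies $\E\int_0^T|\alpha-\alpha^*|\,dt\le K\eta$. For some parameter values, $K\eta^2$ in (\ref{regret}) cannot be replaced by $o(\eta^2)$.
\end{theorem}

The proof is given in Appendix~\ref{app:moderate}. The term $M_1$ is the benefit from the depletion of susceptibles, and $M_2$ is the cost of transmission noise. Each changes the value at first order, but ignoring both when choosing the policy costs only a second-order amount.

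\section{Application to COVID-19}\label{sec:covid}

We take the parameters in Table~1 of \cite{DS}, with the signs printed there:
\[
\bar y=0.2053,\quad\lambda=0.7692,\quad\sigma=0.4418,\quad\sigma_k=-1.1647,\quad r=-0.2884.
\]
For $\gamma=-1$ they give $h\approx0.195$ and $c\approx-0.515$. Since $\bar y>h$, rule (\ref{DSrule}) treats everyone, which is optimal if the rate is constant.

The conclusion changes when the rate fluctuates as estimated, because $g_1\approx-7.05$. In the linear model (\ref{low}), Theorem~\ref{thm:long} shows that treating everyone makes $\E[I(T)^2]$ grow at the exponential rate $2r-g_1\approx6.47$. Under the optimal policy the rate is below $2r\approx-0.58$. As $c<0$, Theorem~\ref{thm:thresholds} prescribes withholding treatment until its advantage exceeds a strictly positive threshold. This threshold is less than $p|c|/\lambda\approx1.34$ and falls to zero as the horizon approaches.

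\section{Conclusion}\label{sec:conclusion}

The constrained low infection problem can be solved with several treatments and Ornstein--Uhlenbeck rates, and its solution stays optimal to second order in the nonlinear model when $\eta$ is small. Some questions remain. For a finite horizon we compute the policy by a convergent sequence of Gaussian integrals, and we do not have a closed form. We have not described the treatment regions for several treatments when $C\neq0$. Finally, Theorem~\ref{thm:moderate} does not cover $\sigma_S^2$ of order $\varepsilon$ or larger.

\begin{appendices}

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

\paragraph{Gaussian estimates.}
Let $[f]_0$ be the supremum norm in $x$, and $[f]_{1/2}$, $[f]_1$ the H\"older and Lipschitz seminorms. For $t\le T$ the covariance matrix of $X(t)$ is at least $t/K$ times the identity. Differentiating the Gaussian density gives the standard bounds
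\begin{equation}\label{gauss}
[\nabla^jP_tf]_0\le Kt^{-(j-\iota)/2}[f]_\iota,\qquad j=1,2,3,\quad \iota=0,\tfrac12,1.
\end{equation}
Interpolating between $j=2$ and $j=3$ gives $[\nabla^2P_tf]_{1/2}\le Kt^{-3/4}[f]_1$.

Suppose $f(s,x)$ is continuous, and Lipschitz or $\frac12$-H\"older in $x$ uniformly in $s$. The singularities in (\ref{gauss}) for $j\le2$ are then integrable. Hence $u(\tau)=\int_0^\tau P_{\tau-s}f(s)\,ds$ is $C^{1,2}$ and solves $u_\tau=\mathcal Lu+f$.

\paragraph{The iteration.}
The function $F$ has a bounded Lipschitz gradient. Let $e_i(\tau)=[\nabla w_{i+1}(\tau)-\nabla w_i(\tau)]_0$. By (\ref{gauss}), $e_0\le K$ and
\[
e_i(\tau)\le K\int_0^\tau\frac{e_{i-1}(s)}{\sqrt{\tau-s}}ds,\qquad
[\nabla^2w_{i+1}(\tau)]_0\le K\int_0^\tau\frac{1+[\nabla^2w_i(s)]_0}{\sqrt{\tau-s}}ds.
\]
Induction with the Beta integral gives $e_i\le K^{i+1}/\Gamma(1+i/2)$, and $[\nabla^2w_i(\tau)]_0\le K\sqrt\tau$ uniformly in $i$. Also $|w_{i+1}-w_i|\le K\sup e_{i-1}$ for $i\ge1$. So $w_i\to w$ and $\nabla w_i\to v=\nabla w$ uniformly, with the bound in (c). The limit satisfies
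\[
w(\tau)=\int_0^\tau P_{\tau-s}f(s)\,ds,\qquad f(s,x)=F(x,v(s,x)),
\]
where $f$ is continuous and uniformly Lipschitz in $x$. Thus $w\in C^{1,2}$ and $w_\tau=\mathcal Lw+f$. Moreover $\nabla^2w$ is bounded by $K\sqrt\tau$ and is uniformly $\frac12$-H\"older in $x$.

\paragraph{Removing the truncation.}
It follows that $\nabla f$ is continuous, bounded and uniformly $\frac12$-H\"older in $x$. Since $\nabla P_t=e^{-\Lambda^\top t}P_t\nabla$,
\[
e^{\Lambda^\top\tau}v(\tau)=\int_0^\tau P_{\tau-s}\big[e^{\Lambda^\top s}\nabla f(s)\big]ds.
\]
Therefore $v\in C^{1,2}$ and, componentwise,
\begin{equation}\label{veq}
\begin{gathered}
v_\tau=\tfrac12\operatorname{tr}(N\nabla^2)v+(b\cdot\nabla)v-\Lambda^\top v-pL^\top\Pi(z),\\
b=\Lambda(\bar x-x)+\nabla\psi(v)+pC^\top\Pi(z).
\end{gathered}
\end{equation}
The drift $b$ is Lipschitz in $x$. Let $d\tilde X=b(\tau-t,\tilde X)dt+\sigma_kdB$ with $\tilde X_0=x$. By It\^o's formula,
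\begin{equation}\label{mart}
e^{-\Lambda^\top t}v(\tau-t,\tilde X_t)-p\int_0^te^{-\Lambda^\top s}L^\top\Pi(z(\tau-s,\tilde X_s))\,ds
\end{equation}
is a bounded martingale. Hence
\begin{equation}\label{FK}
v(\tau,x)=-p\,\E\int_0^\tau e^{-\Lambda^\top t}L^\top\Pi(z(\tau-t,\tilde X_t))\,dt.
\end{equation}
This gives $|v|<R$. So $w$ solves (\ref{HJB}) on $[0,T]$, and $\nabla\psi(v)=Nv$ in (\ref{veq}).

\paragraph{Verification.}
For $a\in A$, the first-order condition at $\Pi(z)$ gives
\begin{equation}\label{gap}
\Psi(a,z):=p\Big(\varphi(z)-a\cdot z+\frac q2a^\top\Sigma a\Big)\ge\frac{pq}2(a-\Pi(z))^\top\Sigma(a-\Pi(z)),
\end{equation}
and $\Psi(\Pi(z),z)=0$. For any control let $V(t)=I(t)^pe^{pr(T-t)+w(T-t,X(t))}$. It\^o's formula and (\ref{HJB}) yield
\[
dV=V\,\Psi(\alpha,z)\,dt+V\,(p\alpha^\top\sigma+v^\top\sigma_k)\,dB.
\]
The processes $\alpha$ and $v$ are bounded, $w$ grows at most linearly, and $\sup_t|X(t)|$ has Gaussian tails. So $\sup_tV$ has all moments, and
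\[
\E[I(T)^p]=V(0)+\E\int_0^TV\,\Psi(\alpha,z)\,dt.
\]
With (\ref{gap}) this proves (a). The argument applies to any classical solution with bounded gradient, and identifies it with the optimal cost. Hence $w$ is unique and does not depend on $T$ or $\psi$.

Under $\alpha^*$, the process $V/V(0)$ is the density process of $\mathbb P^*$. By Girsanov's theorem $X$ has drift $b(T-t,X)$ under $\mathbb P^*$. The martingale property of (\ref{mart}), between $t$ and $T$, now gives (b). \qed

\section{Proof of Theorem \ref{thm:thresholds}}\label{app:thresholds}

Equation (\ref{veq}) becomes
\begin{equation}\label{v1}
v_\tau=\tfrac12\nu^2v_{yy}+bv_y-\lambda v-p\Pi(z),\qquad b=\lambda(\bar y-y)+\nu^2v+pc\,\Pi(z).
\end{equation}
Fix $\tau>0$, and let $d\tilde Y=b(\tau-t,\tilde Y)dt+\nu\,dW$ for a scalar Brownian motion $W$. By Girsanov's theorem $\tilde Y_t$ has full support for $t>0$. Since $z-y$ is bounded, $\Pi(z(\tau-t,\tilde Y_t))$ takes each of the values $0$ and $1$ with positive probability. So (\ref{FK}) gives
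\begin{equation}\label{vbound}
-\frac p\lambda(1-e^{-\lambda\tau})<v(\tau,y)<0.
\end{equation}

\paragraph{Proof of (a).}
Run $\tilde Y$ and $\tilde Y'$ from $y>y'$ with the same $W$. Since $b$ is Lipschitz, $\varrho=\tilde Y-\tilde Y'$ stays between two positive constants on $[0,\tau]$. Define
\[
m_t=\frac{v(\tau-t,\tilde Y_t)-v(\tau-t,\tilde Y'_t)}{\varrho_t},\qquad\zeta_t=1-cm_t.
\]
These processes are bounded, with $m_\tau=0$ and $\zeta_\tau=1$. The two values of $z$ differ by $\zeta\varrho$. So the two values of $\Pi(z)$ differ by $\vartheta\zeta\varrho$, for some adapted $\vartheta\in[0,1/h]$. Write $\doteq$ for equality up to the differential of a local martingale. From (\ref{v1}),
\[
d\varrho=\varrho\,(-\lambda+\nu^2m+pc\vartheta\zeta)\,dt,\qquad d(m\varrho)\doteq\varrho\,(\lambda m+p\vartheta\zeta)\,dt.
\]
Taking the quotient,
\begin{equation}\label{mdyn}
dm\doteq\big((2\lambda-\nu^2m)m+p\vartheta\zeta^2\big)dt.
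\end{equation}
Thus $m_t\exp(-\int_0^t(2\lambda-\nu^2m_s)ds)$ is a bounded submartingale ending at $0$, and $m\le0$. At $t=0$ this says that $v$ is nonincreasing in $y$, so $w$ is concave. If $c\ge0$ it also gives $\zeta_0\ge1=\zeta_*$.

Let $c<0$. Then $\zeta\le1$, and (\ref{mdyn}) gives
\[
d\zeta\doteq\big(-(2\lambda-\nu^2m)(1-\zeta)+p|c|\vartheta\zeta^2\big)dt.
\]
Hence $\zeta_t\exp(-\int_0^tp|c|\vartheta_s\zeta_s\,ds)$ is a bounded supermartingale with a positive final value, so $\zeta>0$. As $0<\zeta\le1$, the drift of $\zeta$ is at most
\[
-2\lambda(1-\zeta)+\frac{p|c|}h\zeta=\frac{2\lambda}{\zeta_*}(\zeta-\zeta_*).
\]
So $e^{-2\lambda t/\zeta_*}(\zeta_t-\zeta_*)$ is a bounded supermartingale with a nonnegative final value, and $\zeta_0\ge\zeta_*$.

In all cases $z_y\ge\zeta_*$. The equation $z(\tau,y_j)=jh$ therefore has a unique root, which is $C^1$ in $\tau$ by the implicit function theorem.

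\paragraph{Proof of (b).}
We have $y_j=jh+cv(\tau,y_j)$, so the case $c=0$ is immediate and the bounds follow from (\ref{vbound}). Fix $s>0$ and let $u(\tau,\cdot)=v(\tau+s,\cdot)-v(\tau,\cdot)$. Subtract the two copies of (\ref{v1}). Since $v_y$ is bounded and $\Pi$ is Lipschitz,
\[
u_\tau=\tfrac12\nu^2u_{yy}+b(\tau+s,y)u_y+\rho u,
\]
where $\rho$ is measurable and bounded on bounded time intervals. The function $u$ is bounded, and $u(0,\cdot)=v(s,\cdot)<0$. The Feynman--Kac formula gives $u<0$. Hence $z(\tau+s,y)-z(\tau,y)=-cu$ has the sign of $c$. Since $z$ increases in $y$, the thresholds move as claimed.

\paragraph{Proof of (c).}
Start $\tilde Y$ at $y_0(\tau)$, which is $O(\tau)$ by (b). By (\ref{vbound}) and the linear growth of $b$, we have $\E|z(\tau-t,\tilde Y_t)-\nu W_t|=O(\tau)$ uniformly for $t\le\tau$. Also
\[
\E\,\Pi(\nu W_t)=\frac{\nu\sqrt t}{h\sqrt{2\pi}}+O(t).
\]
Inserting these in (\ref{FK}) and using $y_0=cv(\tau,y_0)$ gives (\ref{short}).

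Suppose $c\ne0$ and $a^*(\tau,\cdot)$ is a truncated affine function for all $\tau<\tau_0$. Then $v=A_1(\tau)y+A_2(\tau)$ on the open set $\{y_0(\tau)<y<y_1(\tau)\}$. The coefficients are $C^1$. They tend to $0$ with $\tau$, because $|v|\le p\tau$ and $|v_y|\le K\sqrt\tau$. Substitution in (\ref{v1}) gives
\begin{align*}
A_1'&=\nu^2A_1^2-2\lambda A_1-\frac ph(1-cA_1)^2,\\
A_2'&=\lambda\bar yA_1+\Big(\nu^2A_1-\lambda+\frac{pc}h(1-cA_1)\Big)A_2.
\end{align*}
So $A_1=O(\tau)$ and $A_2=O(\tau^2)$. Then $y_0=cA_2/(1-cA_1)=O(\tau^2)$, which contradicts (\ref{short}). \qed

\section{Proof of Theorem \ref{thm:long}}\label{app:long}

For bounded continuous functions $v,\tilde v$ we have $\mathcal H(y,v)-\mathcal H(y,\tilde v)=\tilde b\,(v-\tilde v)$, where
\begin{equation}\label{btilde}
\tilde b=\lambda(\bar y-y)+\frac{\nu^2}2(v+\tilde v)+pc\int_0^1\Pi\big(y-c(\iota v+(1-\iota)\tilde v)\big)d\iota.
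\end{equation}
This drift differs from $\lambda(\bar y-y)$ by a bounded function.

\paragraph{Convergence.}
We use the reflection coupling of \cite{LR} with a concave distance, as in \cite{Eb}. Fix $s>0$. The function $u(\tau,\cdot)=w(\tau+s,\cdot)-w(\tau,\cdot)$ solves $u_\tau=\frac12\nu^2u_{yy}+\tilde bu_y$, with $\tilde b$ formed from $v(\tau+s,\cdot)$ and $v(\tau,\cdot)$. Hence $u(\tau,y)=\E[w(s,\tilde Y_\tau)]$, where now $d\tilde Y=\tilde b(\tau-t,\tilde Y)dt+\nu\,dW$ and $\tilde Y_0=y$.

By Theorem~\ref{thm:thresholds}(a), the second term of (\ref{btilde}) is nonincreasing in $y$. The integral is nondecreasing, with values in $[0,1]$. So for $y>y'$,
\[
\tilde b(y)-\tilde b(y')\le-\lambda(y-y')+pc^+.
\]
Drive a second solution from $y'$ by $-W$ until it meets $\tilde Y$, and let the two coincide afterwards. Before they meet, their distance $\varrho$ has volatility $2\nu$ and drift at most $pc^+-\lambda\varrho$.

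If $c\le0$, take $f(\varrho)=\varrho$. If $c>0$, take $f(0)=0$ and $f'(\varrho)=1+(M-1)e^{-pc\varrho/\nu^2}$. In the latter case,
\[
2\nu^2f''+(pc-\lambda\varrho)f'\le pc\big(1-(M-1)e^{-pc\varrho/\nu^2}\big)-\lambda\varrho\le-\lambda\varrho/2.
\]
The last step holds because the bracket is nonpositive for $\varrho\le2pc/\lambda$, and $pc\le\lambda\varrho/2$ otherwise. In both cases $\varrho\le f(\varrho)\le M\varrho$, and It\^o's formula gives $\E f(\varrho_\tau)\le e^{-\kappa\tau}f(y-y')$. Since $w(s,\cdot)$ is $(p/\lambda)$-Lipschitz,
\[
|v(\tau+s,y)-v(\tau,y)|=|u_y(\tau,y)|\le\frac{pM}\lambda e^{-\kappa\tau}.
\]
So $v(\tau,\cdot)$ converges uniformly, at the stated rate, to a bounded continuous $v_\infty$. The function $y-cv_\infty$ has slope at least $\zeta_*$. This gives the limiting thresholds and their rate of convergence.

For a test function $\phi$,
\[
\frac d{d\tau}\int v\phi\,dy=\int\big(\tfrac12\nu^2v\phi''-\mathcal H(y,v)\phi'\big)dy.
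\]
The right side converges as $\tau\to\infty$. Its limit is zero, because $\int v\phi$ is bounded. Thus the distribution $\frac12\nu^2v_\infty'+\mathcal H(y,v_\infty)$ is a constant $-g$. So $v_\infty$ is $C^1$ and solves (\ref{stat}).

\paragraph{Uniqueness and the inequality $g_a<g$.}
Let $\tilde v$ be bounded and $C^1$, and suppose $\frac12\nu^2\tilde v'+\mathcal H(y,\tilde v)=-\tilde g-\Theta(y)$, with $\Theta$ continuous and of linear growth. Form $\tilde b$ from $v_\infty$ and $\tilde v$. The weight $\rho=\exp(2\nu^{-2}\int_0^y\tilde b)$ has Gaussian tails, and
\begin{equation}\label{weight}
\tfrac12\nu^2\big(\rho\,(v_\infty-\tilde v)\big)'=\rho\,(\tilde g-g+\Theta).
\end{equation}
Integration over $\R$ gives $g-\tilde g=\int\Theta\rho/\int\rho$. If $\Theta=0$, then $\tilde g=g$. In that case $\rho(v_\infty-\tilde v)$ is constant by (\ref{weight}) and vanishes at infinity, which proves uniqueness.

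For $a\in[0,1]$, direct substitution shows that the constant $\tilde v=-pa/\lambda$ qualifies, with $\tilde g=g_a$ and $\Theta(y)=\Psi(a,y+pac/\lambda)$. By (\ref{gap}), $\Theta$ is nonnegative and not identically zero. Hence $g>g_a$.

\paragraph{Proof of (b).}
On $(-\infty,y_0^\infty]$ we have $\varphi=0$. There $u=\exp\int v_\infty$ solves $\frac12\nu^2u''+\lambda(\bar y-y)u'=-gu$. In the variable $x=k(\bar y-y)$ this is Hermite's equation of degree $g/\lambda$. The Wronskian of $u$ and $H_{g/\lambda}$ is a multiple of $e^{x^2}$. But both functions and their derivatives grow at most exponentially as $x\to+\infty$, because $v_\infty$ is bounded. So the Wronskian vanishes, and $v_\infty=v_-$.

On $[y_1^\infty,\infty)$ we have $\varphi(z)=z-h/2$. There $u=\exp\int(v_\infty+p/\lambda)$ solves $\frac12\nu^2u''+\lambda(\hat y-y)u'=-(g-g_1)u$. The same argument, with $x=k(y-\hat y)$, gives $v_\infty=v_+$.

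Between the thresholds $\varphi(z)=z^2/(2h)$, and (\ref{stat}) reads
\[
v'+\delta v^2+2\omega v=\frac1{\nu^2}\Big(\frac{py^2}h-2g\Big).
\]
Setting $\chi'/\chi=\delta v+\omega$ turns this into (\ref{Weber}). This substitution is a form of the power transformation of \cite{Zar}. The first two equations in (\ref{three}) define the thresholds. The third says that a nonzero solution of (\ref{Weber}) satisfies $\chi'=U_j\chi$ at both of them, which is the continuity of $v_\infty$.

Conversely, take a solution of (\ref{three}) with the stated properties. The function (\ref{closed}) is continuous. It is bounded, since $\mathcal R_a(x)\to0$ as $x\to+\infty$. As $y-cv_\infty$ is increasing, each piece uses the correct branch of $\varphi$. So (\ref{stat}) holds on each piece, and by continuity on $\R$. The uniqueness proved above applies.

\paragraph{Proof of (c).}
Let $w_\infty=\int_0^yv_\infty$, a Lipschitz function. Consider a diffusion with volatility $\nu$ and drift $\lambda(\bar y-y)+O(1)$, where the $O(1)$ is uniform in time and space. It stays within a constant distance of the Ornstein--Uhlenbeck process with the same noise and starting point. Hence $\E e^{|w_\infty(\tilde Y_T)|}$ is bounded in $T$ for any such diffusion $\tilde Y$.

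The function $w-w_\infty+g\tau$ solves a linear equation with drift (\ref{btilde}) and initial value $-w_\infty$. The Feynman--Kac formula then gives $w(T,y)=-gT+O(1)$, which is the claim for $\alpha^*$.

Under $a_\infty(Y)$, the computation of Appendix~\ref{app:general} shows that $I^pe^{w_\infty(Y)-(pr-g)t}$ is a martingale. Use it as the density process of a probability $\tilde{\mathbb P}$. Then
\[
\E[I(T)^p]=I(0)^pe^{w_\infty(Y(0))+(pr-g)T}\,\tilde\E\big[e^{-w_\infty(Y(T))}\big].
\]
Under $\tilde{\mathbb P}$ the drift of $Y$ is $\lambda(\bar y-Y)+O(1)$, so the last factor is bounded. This gives the upper bound, and the optimality of $\alpha^*$ gives the lower bound.

Finally, under a constant $a$, the variable $\log I(T)$ is Gaussian. Its mean is $(r-a\bar y-a^2\Sigma/2)T+O(1)$ and its variance is $a^2(\Sigma-2c/\lambda+\nu^2/\lambda^2)T+O(1)$. This gives the exponent $pr-g_a$. \qed

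\section{Proof of Theorem \ref{thm:moderate}}\label{app:moderate}

\paragraph{Existence.}
Let the control be a continuous function of $(t,X)$. In the coefficients of (\ref{S})--(\ref{I}), replace $S$ by $S^+$ and $I$ by $\min(1,I^+)$. An equation with continuous coefficients of linear growth has a nonexploding weak solution \citep[Ch.~IV, Sec.~2]{IW}. The coefficients of $S$ vanish for $S\le0$, so $S\ge0$. Up to $\bar T$ we thus obtain a solution of the original system.

\paragraph{Localization.}
Take any strategy and assume $\eta\le1$. Write $Z\lesssim\rho$ if, for every $j<\infty$, the $L^j$ norm of $Z$ is at most $K\rho$. Here $K$ may depend on $j$, but not on the strategy, $\varepsilon$ or $\sigma_S$. For a process, the notation refers to the supremum of its absolute value on the indicated interval.

Let $G$ solve the linear equation in (\ref{low}) with control $\alpha$ and $G(0)=1$. Since $\alpha$ is bounded and $X$ is Gaussian, $G^{\pm1}$, $(G^*)^{\pm1}$ and $e^{|X|}$ are all $\lesssim1$ on $[0,T]$. The ratio $Q=I/(\varepsilon G)$ satisfies
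\begin{equation}\label{Q}
dQ=\beta(S-s_0)Q\,dt-\frac{\sigma_S}{\sqrt\varepsilon}\sqrt{SQ/G}\,dB_1,\qquad Q(0)=1.
\end{equation}
Let $\theta_0$ be the minimum of $\bar T$ and the first time $S=2$. Up to $\theta_0$, the squared diffusion coefficient in (\ref{Q}) is at most $2Q/G\le Q^2+G^{-2}$. The Burkholder--Davis--Gundy (BDG) and Gronwall inequalities give $Q\lesssim1$, hence $I\lesssim\varepsilon$, on $[0,\theta_0]$. Since $|\sigma_S|\sqrt\varepsilon\le\varepsilon$, equations (\ref{S}) and (\ref{Q}) then give
\[
S-s_0\lesssim\varepsilon,\qquad Q-1\lesssim\sqrt\eta\qquad\text{on }[0,\theta_0].
\]
By Markov's inequality, $\mathbb P(\theta_0<\bar T)=O(\varepsilon^j)$ for all $j$. As $I\le1$, we obtain $I\lesssim\varepsilon$ on all of $[0,\bar T]$.

Let $\theta$ be the minimum of $\theta_0$ and the first time $|Q-1|=\frac12$. If $\theta<T$, then at time $\theta$ we have $|Q-1|=\frac12$, $S=2$ or $I=1$. Therefore
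\begin{equation}\label{rare}
\mathbb P(\theta<T)=O(\eta^j)\ \text{ for all }j,\qquad (I/\varepsilon)^{\pm1}\lesssim1\ \text{ on }[0,\theta].
\end{equation}

\paragraph{Decomposition of the cost.}
With $\tau=T-t$, now put
\[
V=(I/\varepsilon)^p\exp\big(p(\beta S-\mu)\tau+w(\tau,X)\big).
\]
Then $V^{\pm1}\lesssim1$ on $[0,\theta]$. By It\^o's formula and (\ref{HJB}), the drift of $V$ is $V$ times
\[
\Psi(\alpha,z)-p\beta^2\tau SI+\frac{pq}2\sigma_S^2\frac SI+p^2\beta\tau\sigma_S^2S\Big(\frac{\beta\tau I}2-1\Big).
\]
The last term is $O(\eta^2)$ on $[0,\theta]$, because $\sigma_S^2\le\varepsilon\eta\le\eta^2$. On $\{\theta=T\}$ we have $V(\theta)=(I(\bar T)/\varepsilon)^p$. By (\ref{rare}) and H\"older's inequality, the complementary event contributes $O(\eta^2)$ to the expectation of either side. Set $\Delta^2=\E\int_0^\theta V\,\Psi(\alpha,z)\,dt$, with $\Delta\ge0$. Then
\begin{equation}\label{decomp}
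\frac{J(\alpha)}{\varepsilon^p}=V(0)+\Delta^2+\E\int_0^\theta V\Big(-p\beta^2\tau SI+\frac{pq}2\sigma_S^2\frac SI\Big)dt+O(\eta^2).
\end{equation}
By (\ref{gap}), the bound $V^{-1}\lesssim1$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\E\int_0^\theta|Z_t|\,|\alpha-\alpha^*|\,dt=O(\Delta)\qquad\text{whenever }\int_0^\theta|Z_t|^2dt\lesssim1.
\end{equation}
The process $Z$ need not be adapted. The next lemma controls how the integral in (\ref{decomp}) depends on the strategy.

\begin{lemma}\label{lem}
Let $D=I/(\varepsilon G^*)$, $k\in\R$, $t\le T$ and $\Phi\in C^2[0,2]$. Let $\xi\lesssim1$ be measurable with respect to $(B(s))_{s\le t}$. Then
\[
\E\big[\xi\,\Phi(S(t))D(t)^k\mathbf 1_{t<\theta}\big]=\Phi(s_0)\E[\xi]+O(\eta+\Delta).
\]
The constant depends on $t$, $\Phi$ and $\xi$ only through bounds on the $C^2$ norm of $\Phi$ and on the moments of $\xi$.
\end{lemma}

\begin{proof}
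On $[0,\theta]$ we have $D^{\pm1}\lesssim1$ and
\[
\frac{dD}D=\big(\beta(S-s_0)-(\alpha-\alpha^*)\cdot(Y+\Sigma\alpha^*)\big)dt+(\alpha-\alpha^*)^\top\sigma\,dB-\sigma_S\sqrt{S/I}\,dB_1.
\]
On this interval $I$, $S-s_0$, $\sigma_S^2$ and $\sigma_S^2/I$ are all $\lesssim\eta$, and $|\alpha-\alpha^*|^2\le K|\alpha-\alpha^*|$. It\^o's formula therefore gives
\[
d\big(\Phi(S)D^k\big)=Z_0\,dt+Z_1\,dB_1+k\Phi(S)D^k(\alpha-\alpha^*)^\top\sigma\,dB,
\]
where $|Z_0|\le Z_2(\eta+|\alpha-\alpha^*|)$ and $Z_1,Z_2\lesssim1$.

By the martingale representation theorem for $B$, we can write $\xi=\E[\xi]+\int_0^t\phi\cdot dB$. The Doob and BDG inequalities give $\int_0^t|\phi|^2ds\lesssim1$. Integrate the last display up to $t\wedge\theta$, multiply by $\xi$ and take expectations. The integral against $B_1$ is orthogonal to $\xi$, so
\begin{multline*}
\E\big[\xi\,(\Phi(S)D^k)(t\wedge\theta)\big]-\Phi(s_0)\E[\xi]\\
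=\E\int_0^{t\wedge\theta}\big(\xi Z_0+k\Phi(S)D^k(\alpha-\alpha^*)^\top\sigma\phi\big)ds.
\end{multline*}
The right side is $O(\eta+\Delta)$ by (\ref{CS}). For $t<T$, the event $\{\theta\le t\}$ contributes $O(\eta)$ to the left side by (\ref{rare}). The same holds at $t=T$ if the indicator is read as $\mathbf 1_{\theta=T}$; only $t<T$ is used below.
\end{proof}

\paragraph{The estimates.}
For $t<T$, apply Lemma~\ref{lem} with
\[
k=p\pm1,\qquad \Phi(u)=ue^{p(\beta u-\mu)\tau},\qquad \xi=G^*(t)^ke^{w(\tau,X(t))}.
\]
This $\xi$ is a functional of $B$ alone, and $VSI^{\pm1}=\varepsilon^{\pm1}\xi\,\Phi(S)D^k$. So (\ref{decomp}) becomes, uniformly over strategies,
\[
\frac{J(\alpha)}{\varepsilon^p}=e^{prT+w(T,X(0))}-\varepsilon M_1+\frac{\sigma_S^2}\varepsilon M_2+\Delta^2+O(\eta\Delta+\eta^2).
\]
We always have $\Delta^2-K\eta\Delta\ge-K^2\eta^2/4$, and $\Delta=0$ for $\alpha^*$. This proves (\ref{value}). It also proves (\ref{regret}), since the leading term is a positive constant. If $J(\alpha)\le J(\alpha^*)$, then $\Delta^2\le K(\eta\Delta+\eta^2)$, so $\Delta=O(\eta)$. Now (\ref{CS}) with $Z=1$ and (\ref{rare}) give $\E\int_0^T|\alpha-\alpha^*|dt=O(\eta)$.

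\paragraph{Sharpness.}
Take $n=1$, $A=[0,1]$, $L=0$, $\ell=\frac12$, $\Sigma=1$, $\gamma=-1$, $s_0=1$ and $\beta=\mu$. Then $\alpha^*=\frac12$. Let $\varepsilon=u^3$ and $\sigma_S^2=u\varepsilon$ with $u\downarrow0$, so that $\eta\sim u$. For a constant control $a$ define
\[
f_a(\tau)=\int_0^\tau e^{-as/2+(a^2-a)(\tau-s)}ds,\qquad
\tilde V=\Big(\frac I\varepsilon\Big)^2e^{(a^2-a)\tau}+u\,\frac I\varepsilon f_a(\tau).
\]
Since $f_a'=-\frac a2f_a+e^{(a^2-a)\tau}$, the drift of $\tilde V$ on $[0,\theta]$ is $S-1$ times a process that is $\lesssim1$. The drift is therefore $\lesssim u^3$. With (\ref{rare}) we get, uniformly in $a$,
\[
\varepsilon^{-2}J(a)=e^{(a^2-a)T}+uf_a(T)+O(u^3).
\]
At $a=\frac12$ the first term has zero derivative in $a$, while $\partial_af_a(T)<0$. Choose $a=\frac12+\iota u$ with a small fixed $\iota>0$. For small $u$, the difference $\varepsilon^{-2}(J(\frac12)-J(a))$ is then at least a positive multiple of $u^2$. So the order $\eta^2$ in (\ref{regret}) is attained. \qed

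\end{appendices}

\end{document}
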